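\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tc}[1]{\textup{\texttt{#1}}}
\newcommand{\val}[1]{\lfloor #1\rfloor}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\Ess}{\mathrel{\mathit{Ess}}}
\newcommand{\Conj}{\mathit{Conj}}
\newcommand{\PP}{\mathit{PosProps}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AxW}{\tc{Ax4}$^{-}$}

\title{A Short Proof Without Nominals: G\"odel's Conjunction Axiom and the
Three Questions of the \emph{Monatshefte} Notes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benzm\"uller has answered the three questions left open in his and Scott's \emph{Notes} on
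G\"odel's ontological argument.  The answers hold in modal logic \textsf{K} and need no nominals.
They survive when the generalised conjunction axiom is restricted to two or more conjuncts,
provided one variant is emended.  We give a shorter proof, covering both forms of the axiom and
all three quantifier settings.

The central step is that a God-like being exists at every world.  Given that exactly one of a
property and its complement is positive, and that positivity is closed under plain necessary
inclusion, this takes a single instance of the restricted axiom.  The positivity of God-likeness
and the possibility of a God-like being become corollaries, and the uniqueness of essences no
longer passes through modal collapse.  For actualist quantifiers we also obtain three
nominal-free derivations whose existence Benzm\"uller leaves open.  The proofs have not been
machine-checked.
\end{abstract}

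\section{Introduction}

In~\cite{PWN}, Benzm\"uller settles three questions raised in the \emph{Notes}~\cite{Notes}, his
study with Scott of G\"odel's ontological argument and of Scott's version of it~\cite{Sobel2004}.
The \emph{Notes} repair G\"odel's inconsistent axioms in two ways, called variants~2 and~3, and
reach the necessary existence of a God-like being by means of a symmetric accessibility relation.
They ask:
\begin{enumerate}
\item Does variant~2 prove in \textsf{S4} that a God-like being is necessary if possible
  (\tc{Th3})?
\item Does variant~3 do so, and does it prove, even in \textsf{S5}, that essences are unique
  (\tc{UniqueEss1}, \tc{UniqueEss2})?
\item Does Scott's variant prove necessary existence (\tc{T3}) in \textsf{S4}, if the generalised
  conjunction axiom \tc{Ax1Gen} takes the place of the positivity of God-likeness?
\end{enumerate}
Each is answered affirmatively twice in~\cite{PWN}.  The first proof applies \tc{Ax1Gen} to an
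empty set of conjuncts.  The second and longer one makes do with \tc{Ax1GenTwo}, which demands two
different conjuncts, and replaces variant~3 by an emended variant~3$'$.  Both are
\emph{hybrid-free}: they use no property, such as ``being at world $w$'', that the modal language
cannot express.  The following statement collects these results
\cite[Thms.~4, 5, 6(a,b), 11, 16, 18; Sects.~5, 6.1, 6.3]{PWN}.  Sections~\ref{sec:setting}
and~\ref{sec:hybrid} define its terms.

\begin{theorem}[Benzm\"uller]
\label{thm:main}
Consider
\begin{enumerate}
\item[(i)] variant~2, Scott's variant or variant~3$'$, with \tc{Ax1GenTwo} or with \tc{Ax1Gen}; or
\item[(ii)] variant~3 with \tc{Ax1Gen}.
\end{enumerate}
Each of these theories proves \tc{G\_ex}, \tc{L}, \tc{Th3}, \tc{Th4}, \tc{Th5}/\tc{T3} and
\tc{MC}.  Those based on variants~3 and~3$'$ also prove \tc{UniqueEss1} and \tc{UniqueEss2}.
This holds in \textsf{K} and hybrid-free, with actualist, possibilist or mixed quantifiers.
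\end{theorem}

This article proves Theorem~\ref{thm:main} from the axioms, assuming no earlier result.  It makes
three contributions:
\begin{enumerate}
\item a short proof of \tc{G\_ex}, the existence of a God-like being at every world, which serves
  for both conjunction axioms (Section~\ref{sec:gex});
\item a reduction of case~(ii) to case~(i), and a proof of uniqueness that needs neither modal
  collapse nor the rigidity of positivity (Section~\ref{sec:v3}); and
\item as by-products, hybrid-free proofs in the three cases for which \cite[Sect.~8.8]{PWN} still
  asks for one, in the actualist setting (Section~\ref{sec:readings}).
\end{enumerate}
The audit of proof terms in~\cite{PWN}, and the model theory that accompanies it, are not our
subject.

Several ingredients come from earlier work.  The idea of letting the set of conjuncts depend on
whether a God-like being exists is Benzm\"uller's \cite[Lemma~3]{PWN}.  Our step is to choose that
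set so that its conjunction is the empty property by logic alone, and to find two members of it
directly.  A positive empty property is also the contradiction aimed at in his simplified
variants~\cite{KR2020,Simplified}.  These obtain existence in \textsf{K} by assuming closure of
positivity under inclusion \emph{at the world of evaluation}, which is not an axiom here.  His
derivation of possible existence from \tc{Ax1Gen} ends in the same contradiction
\cite[Sect.~4]{Port}.  Further debts are recorded where they arise.

\section{The embedding and the four variants}
\label{sec:setting}

The logic is classical and extensional.  There is a set of worlds with an arbitrary accessibility
relation, and a non-empty set of individuals.  At each world some individuals, possibly none, are
\emph{actual}.  Propositions are predicates on worlds, and properties map individuals to
propositions.  The quantifiers $\forall^E,\exists^E$ range over the actual individuals, and
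$\forall,\exists$ are unrestricted.  Equality of properties means agreement on all individuals at
all worlds.  We write ${\sim}\varphi$ for $\lambda x.\,\neg\varphi x$ and $\val{p}$ for truth of
$p$ at all worlds.  With $\Pos$ the predicate ``positive'', put
\begin{align*}
\zero &= \lambda x.\,\bot, & G\,x &= \forall\varphi.\ \Pos\varphi\supset\varphi x,\\
\one &= {\sim}\zero, & g &= \exists^E x.\ G\,x,\\
\Act &= \lambda x.\ \exists^E y.\ y=x, &
  E\,x &= \forall\varphi.\ \varphi\Ess x\supset\Box\exists^E y.\ \varphi y,\\
\varphi\supset_P\psi &= \Box(\forall^E y.\ \varphi y\supset\psi y), &
  \varphi\supset_N\psi &= \Box(\varphi\neq\zero\wedge\forall^E y.\ \varphi y\supset\psi y).
\end{align*}
Thus $G$ is God-likeness, $\Act$ is actuality, $E$ is necessary existence and $\supset_P$ is plain
necessary inclusion.  The essence relation $\Ess$ depends on the variant.

\subsection{The variants}

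The axioms, asserted at all worlds and for all properties, are drawn from this list:
\begin{center}
\begin{tabular}{ll}
\tc{Ax2a} & exactly one of $\Pos\varphi$ and $\Pos{\sim}\varphi$ holds\\
\tc{Ax2b} & $\Pos\varphi\supset\Box\Pos\varphi$\\
\tc{Ax3}  & $\Pos E$\\
\tc{Ax4}  & $\Pos\varphi\wedge(\varphi\supset_P\psi)\supset\Pos\psi$\\
\AxW      & $\Pos\varphi\wedge(\varphi\supset_N\psi)\supset\Pos\psi$
\end{tabular}
\end{center}
Every variant has the first three.  They differ as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
 & $\varphi\Ess x$ & closure axiom\\
\midrule
variant~2, Scott's variant &
  $\varphi x\wedge\forall\psi.\ \psi x\supset(\varphi\supset_P\psi)$ & \tc{Ax4}\\
variant~3 & $\forall\psi.\ \psi x\supset(\varphi\supset_N\psi)$ & \AxW\\
variant~3$'$ & $\forall\psi.\ \psi x\supset(\varphi\supset_N\psi)$ & \tc{Ax4}\\
\bottomrule
\end{tabular}
\end{center}
Scott's names for \tc{Ax2a}, \tc{Ax4}, \tc{Ax2b} and \tc{Ax3} are \tc{A1}, \tc{A2}, \tc{A4} and
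\tc{A5}.  His \tc{A3}, $\val{\Pos G}$, is not assumed.  G\"odel's variants also contain a binary
conjunction axiom, which we never use, so Scott's variant needs no treatment of its own.

We shall use one familiar consequence of \tc{Ax2a}:
\begin{equation}
\label{eq:god}
\val{G\,a\supset(\Pos\varphi\leftrightarrow\varphi a)}.
\end{equation}
Indeed, a God-like $a$ has $\varphi$ if $\varphi$ is positive, and has ${\sim}\varphi$ if it is
not.

\subsection{The conjunction axioms}

A set $\Phi$ of properties maps properties to propositions, so its members may vary with the
world.  Put
\[
\PP\,\Phi=\forall\psi.\ \Phi\psi\supset\Pos\psi,\qquad
\Conj\,\varphi\,\Phi=\Box\bigl(\forall^E z.\ \varphi z\leftrightarrow
  \forall\psi.\ \Phi\psi\supset\psi z\bigr).
\]
The axiom \tc{Ax1Gen} is $\val{(\PP\,\Phi\wedge\Conj\,\varphi\,\Phi)\supset\Pos\varphi}$.  Its
weakenings add premisses, read at the world of evaluation.  \tc{Ax1GenOne} requires that $\Phi$
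have a member, and \tc{Ax1GenTwo} that it have two different members.  \tc{Ax1GenBoxTwo} requires
two different members and $\Box\PP\,\Phi$.  Each of the four axioms implies the next.

\subsection{The statements}

The conclusions of Theorem~\ref{thm:main} are these, with $\equiv$ for Leibniz equality:
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
\tc{G\_ex} & $\val{g}$ & \tc{Th5}/\tc{T3} & $\val{\Box g}$\\
\tc{L} & $\val{\Pos G}$ & \tc{MC} & $\val{p\supset\Box p}$\\
\tc{Th3} & $\val{\Diamond g\supset\Box g}$ & \tc{UniqueEss1} &
  $\val{\varphi\Ess x\wedge\psi\Ess x\supset\Box\forall^E y.\ \varphi y\leftrightarrow\psi y}$\\
\tc{Th4} & $\val{\Diamond g}$ & \tc{UniqueEss2} &
  $\val{\varphi\Ess x\wedge\psi\Ess x\supset\Box(\varphi\equiv\psi)}$
\end{tabular}
\end{center}
This is the actualist setting.  The other two are treated in Section~\ref{sec:copies}.

\section{The witnesses}
\label{sec:hybrid}

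The object language $\mathcal{L}$ consists of the terms built by application and abstraction from
$\Pos$, the connectives, the modalities, equality, the quantifiers and variables, with no variable
for worlds.  A proof is \emph{hybrid-free} if the propositions, properties and sets of properties
that it substitutes for variables are terms of $\mathcal{L}$ \cite[Def.~1]{PWN}.  It may still
speak of worlds and their successors in the metalanguage.

For the proofs below this can be checked against a short list.  Apart from variables and
complements, their witnesses are
\[
\zero,\quad \Act,\quad G,\quad E,\quad \neg p,\quad \lambda x.\,p,\quad \lambda x.\,\neg g,\quad
\lambda z.\ \varphi z\wedge\neg\psi z,
\]
and the sets $\lambda\psi.\ g\vee\Pos\psi$, $\lambda\psi.\,\bot$ and $\Pos$.  All are terms of
$\mathcal{L}$.  No proposition or property is defined from a world anywhere in the arguments.
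They can therefore also be read, word for word, in any general model whose domains are closed
under $\mathcal{L}$.  None uses a frame condition.

\section{A God-like being exists at every world, from one instance of \tc{Ax1GenTwo}}
\label{sec:gex}

Take the set that consists of the positive properties where no actual God-like being exists, and
of all properties elsewhere.

\begin{lemma}
\label{lem:empty}
Let $\Phi=\lambda\psi.\ g\vee\Pos\psi$.  Then $\val{\Conj\,\zero\,\Phi}$.  No axiom is needed.
\end{lemma}

\begin{proof}
We must show that at no world does an actual $z$ have all members of $\Phi$.  Such a $z$ would be
God-like, so $g$ would hold there.  Then $\zero$ would be a member of $\Phi$, and $z$ would
have~$\zero$.
\end{proof}

\begin{theorem}[\tc{G\_ex}]
\label{thm:gex}
\tc{Ax1GenTwo}, \tc{Ax2a} and \tc{Ax4} imply $\val{g}$.
\end{theorem}

\begin{proof}
Fix a world $w$.  By \tc{Ax2a} some $\varphi$ is positive there.  Trivially $\varphi\supset_P\one$
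and $\varphi\supset_P\Act$, so $\one$ and $\Act$ are positive by \tc{Ax4}.  Suppose that $g$ fails
at $w$, and take any individual.  It is either not actual or not God-like.  In both cases it lacks
a positive property, and that property differs from~$\one$.

As $g$ fails, the members of $\Phi$ at $w$ are exactly the positive properties, and we have found
two.  So $\zero$ is positive, by Lemma~\ref{lem:empty} and \tc{Ax1GenTwo}.  Its complement $\one$
is positive too, contrary to \tc{Ax2a}.
\end{proof}

Under \tc{Ax1Gen} there is nothing to count, and $\one$ is positive as the conjunction of the
empty set $\lambda\psi.\,\bot$.  Hence \tc{Ax1Gen} and \tc{Ax2a} alone imply \tc{G\_ex}.

\begin{corollary}
\label{cor:rest}
Assume \tc{Ax1GenTwo}, \tc{Ax2a} and \tc{Ax4}.
\begin{enumerate}
\item[(a)] \tc{Th3}, \tc{Th5}/\tc{T3} and \tc{L} hold.
\item[(b)] Every world has a successor, and \tc{Th4} holds.
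\item[(c)] With \tc{Ax2b} in addition, $\val{p\leftrightarrow\Box p}$.  In particular \tc{MC}
  holds.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Since $g$ holds everywhere, so does $\Box g$.  For \tc{L}, apply~\eqref{eq:god} to a God-like
being and $\varphi=G$.

(b) At a world without successors $\one\supset_P\zero$ holds, so \tc{Ax4} would make $\zero$
positive along with $\one$.  Hence there is a successor, and $g$ holds at it.

(c) Let $p$ hold at $w$.  A God-like being at $w$ has $\lambda x.\,p$.  This property is therefore
positive at $w$ by~\eqref{eq:god}, and at any successor $v$ by \tc{Ax2b}.  A God-like being at $v$
then has it, so $p$ holds at $v$.  For the converse, apply this to $\neg p$ and use~(b).
\end{proof}

Questions~1 and~3 are now answered, under both conjunction axioms.  The argument for~(b) is that
of \cite[Lemma~9]{PWN}.  The constant property in~(c) goes back to Sobel~\cite{Sobel1987}, and it
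is used without essences, much as here, in \cite[Prop.~2]{Comment}.

\section{Variants 3 and 3$'$: essences are unique, without modal collapse}
\label{sec:v3}

Variant~3$'$ has \tc{Ax4}, so the previous section applies to it.  Variant~3 differs from it only
in the closure axiom, and under \tc{Ax1Gen} that difference disappears.

\begin{lemma}
\label{lem:reduce}
Assume \tc{Ax2a} and \AxW.  Then \tc{Ax4} holds at every world at which some property other than
$\zero$ is positive.  Under \tc{Ax1Gen} it holds at all worlds.
\end{lemma}

\begin{proof}
If $\varphi\neq\zero$ is positive, then $\varphi\supset_N\one$, so $\one$ is positive and $\zero$
is not.  Every positive property thus differs from $\zero$, and for such a property on the left,
$\supset_P$ and $\supset_N$ agree.  Under \tc{Ax1Gen} the empty set makes $\one$ positive at every
world.
\end{proof}

So case~(ii) of Theorem~\ref{thm:main} follows from case~(i), and uniqueness remains.  We use the
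vacuous essence that underlies the inconsistency of G\"odel's original axioms~\cite{IJCAI2016}.
The next lemma is a sharper form of \cite[Lemma~10]{PWN}, resting on the same idea.

\begin{lemma}
\label{lem:vanish}
Let essence be defined as in variants~3 and~3$'$.  Suppose that $w$ has a successor and that some
individual has $E$ at $w$.  If $\chi$ has no actual instance at any successor of $w$, then
$\chi=\zero$.
\end{lemma}

\begin{proof}
Otherwise $\chi\supset_N\psi$ holds at $w$ for every $\psi$.  Then $\chi$ is an essence of that
individual, and by $E$ it has an actual instance at each successor of $w$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:unique}
In variant~3$'$ with \tc{Ax1GenTwo}, at every world, an individual has each of its essences, and
any two of them are equal.  Hence \tc{UniqueEss1} and \tc{UniqueEss2} hold.  \tc{Ax2b} is not
needed.
\end{theorem}

\begin{proof}
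Lemma~\ref{lem:vanish} applies at every world $w$, by Corollary~\ref{cor:rest}(b),
Theorem~\ref{thm:gex} and \tc{Ax3}.  Write $\varphi\le\psi$ for
$(\lambda z.\ \varphi z\wedge\neg\psi z)=\zero$.  This is inclusion for all individuals at all
worlds, so it is antisymmetric.

Let $\varphi\Ess x$ at $w$.  For each $\psi$ that $x$ has at $w$, for instance $\one$, we have
$\varphi\supset_N\psi$.  This gives $\varphi\neq\zero$, since $w$ has a successor, and
$\varphi\le\psi$, by the lemma.  If $x$ lacked $\varphi$, we would get
$\varphi\le{\sim}\varphi$, that is, $\varphi=\zero$.  So $x$ has each of its essences.  Two of them
therefore lie below each other, and are equal.
\end{proof}

This proves Theorem~\ref{thm:main} in the actualist setting.  The auxiliary result \tc{AllExist}
of~\cite{PWN}, that in these theories everything is actual everywhere, is the case
$\chi={\sim}\Act$ of Lemma~\ref{lem:vanish}.

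\subsection{Possibilist and mixed quantifiers}
\label{sec:copies}

In the possibilist setting all quantifiers over individuals are unrestricted.  This is the special
case in which every individual is actual at every world, so it is already covered.

In the mixed setting the inclusions are possibilist, while $E$ and the existence statements stay
actualist.  The quantifier in $\Conj$ may be of either kind.  Here we need a step of G\"odel's own
argument, valid in all three settings.

\begin{lemma}[G\"odel's \tc{Th2}]
\label{lem:th2}
In each variant, \tc{Ax2a}, \tc{Ax2b} and \tc{Ax3} imply
$\val{G\,a\supset\Box\exists^E x.\ G\,x}$.
\end{lemma}

\begin{proof}
Let $a$ be God-like at $w$, so that $G\neq\zero$.  Any $\psi$ that $a$ has at $w$ is positive
there by~\eqref{eq:god}, and at all successors by \tc{Ax2b}.  So $G\supset_P\psi$ and
$G\supset_N\psi$.  Thus $G$ is an essence of $a$ under either definition, and $a$ has $E$ by
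\tc{Ax3}.
\end{proof}

Now run the proofs from Lemma~\ref{lem:empty} to Theorem~\ref{thm:unique} with $g$ and $\Act$ read
possibilistically.  The two instances of $\Conj$ that they use then hold for all individuals, and
hence under either reading of $\Conj$.  Lemma~\ref{lem:vanish} is applied only to properties with
no instance at all at a successor, so the actualist $E$ suffices.  We obtain a God-like
individual, not yet known to be actual, at every world.  We also obtain \tc{L}, a successor for
every world, $\val{p\leftrightarrow\Box p}$ and, in variants~3 and~3$'$, the equality of essences.
Lemma~\ref{lem:th2} then gives the actualist \tc{Th5} and \tc{Th3}.  The successor gives \tc{Th4},
and $\val{\Box p\supset p}$ gives the actualist \tc{G\_ex}.  The proof of Theorem~\ref{thm:main}
is complete.

\section{Other readings of the conjunction axiom}
\label{sec:readings}

This section is not needed for Theorem~\ref{thm:main}.  Quantifiers are actualist throughout.  We
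begin with a result first proved hybrid-free by Lindheim, also by means of modal collapse, as
reported in \cite[Sect.~8.8]{PWN}.

\begin{proposition}
\label{prop:equiv}
Given \tc{Ax2a}, \tc{Ax2b} and \tc{Ax4}, \tc{Ax1GenTwo} implies \tc{Ax1Gen}.
\end{proposition}

\begin{proof}
Let $\PP\,\Psi$ and $\Conj\,\varphi\,\Psi$ hold at $w$.  By Theorem~\ref{thm:gex} some $a$ is
actual and God-like there, and it has all members of $\Psi$.  Corollary~\ref{cor:rest}(c) removes
the box from $\Conj$, so $a$ has $\varphi$.  By~\eqref{eq:god}, $\varphi$ is positive.
\end{proof}

Variant~3 with \tc{Ax1GenTwo} alone does not prove \tc{G\_ex} \cite[Prop.~15]{PWN}.  With \tc{Th4}
added, \cite[Thm.~17]{PWN} gives a hybrid-free proof under a side condition~($\dagger$): at some
world $g$ holds and some individual is not God-like.  Whether ($\dagger$) can be dropped is left
open there, as is the existence of hybrid-free proofs in variant~3 under \tc{Ax1GenOne}.  Both
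answers are affirmative.

\begin{proposition}
\label{prop:v3}
Extend variant~3 by either \textup{(a)}~\tc{Ax1GenTwo} and \tc{Th4}, or
\textup{(b)}~\tc{Ax1GenOne}.  Then \tc{Ax4}, \tc{Ax1Gen} and all conclusions of
Theorem~\ref{thm:main} follow, in \textsf{K} and hybrid-free.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:equiv} it suffices to derive \tc{Ax4}.  If
it fails at $w$, then by Lemma~\ref{lem:reduce} no property other than $\zero$ is positive at $w$.
In particular $E=\zero$, by \tc{Ax3}.

(a) By \tc{Th4} some world has a God-like being.  It has $E$ there by \tc{Ax3}, contrary to
$E=\zero$.

(b) By \tc{Ax2a} at $w$, every property is $\zero$ or $\one$.  If $\Act=\zero$, then
$\Conj\,\one\,\Pos$ holds vacuously.  Since $\Pos$ has the member $E$, \tc{Ax1GenOne} makes $\one$
positive at $w$, a contradiction.  So $\Act=\one$.  Take any individual $x$.  If $\varphi\Ess x$ at
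$w$ and $v$ is a successor of $w$, then $\varphi\neq\zero$.  Hence $\varphi=\one$, which has an
actual instance at $v$.  Thus $x$ has $E$ at $w$, contrary to $E=\zero$.
\end{proof}

The third case left open concerns the weakest of the four conjunction axioms.

\begin{proposition}
\label{prop:boxtwo}
Variant~3$'$ with \tc{Ax1GenBoxTwo} proves \tc{G\_ex}, in \textsf{K} and hybrid-free.
\end{proposition}

\begin{proof}
Suppose that $g$ fails at $w$.  The first paragraph of the proof of Theorem~\ref{thm:gex} uses only
\tc{Ax2a} and \tc{Ax4}, and so does the proof that every world has a successor.  Both remain
available, and $\Pos$ has two members at $w$.  Moreover $\PP\,\Pos$ and $\Conj\,G\,\Pos$ hold at
all worlds by definition.  So \tc{Ax1GenBoxTwo} makes $G$ positive at $w$.

As $\zero$ is not positive, $G\supset_P\zero$ fails at $w$.  So some successor $v$ has a God-like
being.  That being has $E$ at $v$, and $\Box g$ holds at $v$ by Lemma~\ref{lem:th2}.
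Lemma~\ref{lem:vanish}, applied at $v$, gives $(\lambda x.\,\neg g)=\zero$.  But every individual
has this property at~$w$.
\end{proof}

\section{Discussion}

\subsection{What has become simpler}

Under \tc{Ax1GenTwo}, the proof of \tc{G\_ex} in \cite[Sect.~6.1]{PWN} has four stages.  It first
derives \tc{L}, by a case distinction and one application of the axiom.  It then derives \tc{Th4}.
Next it treats the worlds that have a positive $\psi\neq\one$, by a second application, to the
property $\lambda z.\ \neg g\wedge\psi z$ and the set
\[
\lambda\psi'.\ \bigl(\neg g\wedge(\psi'=\one\vee\psi'=\psi)\bigr)\vee(g\wedge\psi'=\zero).
\]
Finally it treats the remaining worlds, by showing that every property would be $\zero$ or $\one$
and appealing to \tc{Th4}.  Different sets are constructed for \tc{Ax1Gen} and for variant~3 with
\tc{Th4}.

Here $\lambda\psi.\ g\vee\Pos\psi$ replaces all these sets.  Its conjunction is $\zero$ itself, so
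the contradiction does not need \tc{L}.  The positivity of $\Act$ lets the failure of $g$ supply
the second conjunct, so no worlds remain to be treated and \tc{Th4} is not needed either.

For uniqueness, \cite[Thm.~11]{PWN} obtains \tc{UniqueEss1} from \tc{AllExist}, modal collapse and
Leibniz identity of individuals, and then lifts it to \tc{UniqueEss2}.  Theorem~\ref{thm:unique}
gets both at once: an essence is the least property of its bearer.  Table~\ref{tab:deps} compares
the axioms used.  The saving of \tc{Ax3} is slight, since in~\cite{PWN} it only supplies a first
positive property.  The savings of \tc{Ax4} and \tc{Ax2b} come from the change of argument.

\begin{table}[ht]
\centering
\caption{Axioms used besides the conjunction axiom, with actualist quantifiers.}
\label{tab:deps}
\begin{tabular}{llll}
\toprule
result & conjunction axiom & in~\cite{PWN} & here\\
\midrule
\tc{G\_ex} & \tc{Ax1Gen} & \tc{2a 4} & \tc{2a}\\
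\tc{G\_ex}, \tc{Th3}, \tc{Th5} & \tc{Ax1GenTwo} & \tc{2a 3 4} & \tc{2a 4}\\
\tc{MC} & \tc{Ax1GenTwo} & \tc{2a 2b 3 4} & \tc{2a 2b 4}\\
\tc{UniqueEss1/2} (variant~3$'$) & \tc{Ax1GenTwo} & \tc{2a 2b 3 4} & \tc{2a 3 4}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Why two conjuncts are no obstacle}

Given \tc{Ax2a} and \tc{Ax4}, the set of Lemma~\ref{lem:empty} has two different members at
\emph{every} world.  Theorem~\ref{thm:gex} would therefore stand even if two conjuncts were
demanded at the successors as well.  What the proof exploits is that the members are tested for
positivity at one world and conjoined at others.  A lower bound of two does not affect this.

\section{Verification}

Unlike those of~\cite{PWN}, the proofs above have not been run through a proof assistant or the
detector of hybrid witnesses.  That they are hybrid-free rests on the list in
Section~\ref{sec:hybrid}.  The comparison is with the proofs printed in~\cite{PWN}, the only ones
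of Theorem~\ref{thm:main} known to us.  We have not examined Lindheim's Lean files or the recent
comparison of provers~\cite{Energy}.

\end{document}
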